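# The Phase Transition of Multi-View Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-view stochastic block model, each of $t$ sparse graphs sees the $k$ hidden communities only through a random split into two groups. We locate the phase transition of this model for large $k$, answering a question of Cohen-Addad, d'Orsi, Lattanzi and Nasser. The recoverable fraction of vertices jumps from $o(1)$ to $1-o(1)$ when the per-vertex mutual informations of the views add up to $\log k$. This holds even if every view is below the Kesten–Stigum threshold. For views above that threshold, we give a polynomial-time algorithm that lowers the number of views from $O(\log k/\bar C^2)$ to $O(\log k/\bar C)$, where $\bar C$ is the average correlation attainable in a single view. Finally, we show that its number of views is optimal, including the leading constant, for late fusion of vertex scores.

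## 1 Introduction

Several graphs on one vertex set can reveal a partition much finer than any of them reveals alone. Cohen-Addad, d'Orsi, Lattanzi and Nasser (2024), hereafter CDLN, proposed a block model for this situation. They gave an efficient *late fusion* algorithm, which processes each graph separately and then combines the outputs. It needs logarithmically many graphs, provided each one is above the Kesten–Stigum threshold. They left open the location of the phase transition, and the role of graphs below that threshold.

Sharp results are known for neighboring models. These concern layers with binary labels (Chatterjee et al., 2022; Zhang et al., 2024; Gong et al., 2026), or a fixed number of views with diverging degrees (Yang et al., 2024). For a single graph with many communities, Chin et al. (2025) find the information-theoretic threshold up to a constant factor. To our knowledge, the bounds of CDLN remain the best known for their model. We determine its threshold when the degrees are bounded and the number of communities is large.

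**Model.** Given $d>0$ and $\varepsilon\in(0,2)$, put $\theta=\varepsilon/2$ and $\lambda=d\theta^2$. For $x\in\{\pm1\}^n$, a graph $G\sim\mathsf{SBM}_{d,\varepsilon}(x)$ contains each edge $ij$ independently with probability $\frac dn(1+\theta x_ix_j)$. The Kesten–Stigum threshold is $\lambda=1$.

**Model 1.1** (CDLN). Draw $z\in[k]^n$ and maps $f_1,\dots,f_t:[k]\to\{\pm1\}$ independently and uniformly. Then draw the views $G_\ell\sim\mathsf{SBM}_{d_\ell,\varepsilon_\ell}(f_\ell(z))$ independently. An estimator receives the views and the parameters, and is judged by its agreement
$$R(\hat z,z)=\max_\pi\tfrac1n\big|\{i:z_i=\pi(\hat z_i)\}\big|,$$
where $\pi$ ranges over the permutations of $[k]$.

Throughout, **$k\to\infty$, $n/k\to\infty$, and all $(d_\ell,\varepsilon_\ell)$ lie in a fixed compact set $K\subset(0,\infty)\times(0,2)$.** Weak recovery means agreement $1/k+\Omega(1)$. Since $k$ may grow arbitrarily slowly, our results also hold for all large enough constant $k$, with $o(1)$ replaced by any prescribed constant.

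*How much is one view worth?* The answer involves the *broadcast tree*. This is a Galton–Watson tree with $\mathrm{Poisson}(d)$ offspring and a uniform root label $\sigma\in\{\pm1\}$, in which each child copies its parent's label with probability $(1+\theta)/2$. Reveal the tree and the labels at depth $r$, and reveal each label at depths $1,\dots,r-1$ independently with probability $s$. Let $J^{(s)}$ be the limit, as $r\to\infty$, of the mutual information between $\sigma$ and what is revealed. Define
$$J=J^{(0)},\qquad I=\int_0^1J^{(s)}\,ds .$$
The number $I$ is the per-vertex mutual information of the two-community block model (Fact 3.1). We write $I_\ell$ and $J_\ell$ for the values at $(d_\ell,\varepsilon_\ell)$.

### 1.1 Results

**The phase transition.** Our main theorem makes no Kesten–Stigum assumption.

**Theorem 1.2** (Sharp threshold). *Fix $\delta\in(0,1)$.*

*(a) If $\sum_\ell I_\ell\ge(1+\delta)\log k$, some estimator has agreement $1-o(1)$ with high probability.*

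*(b) If $\sum_\ell I_\ell\le(1-\delta)\log k$, every estimator has agreement $o(1)$ with high probability, even if it is given $f_1,\dots,f_t$.*

**Efficient recovery.** The estimator in part (a) takes exponential time. In polynomial time we reach the same bound with $J$ in place of $I$.

**Theorem 1.3** (Efficient recovery). *Fix $\delta\in(0,1)$ and suppose $\lambda>1$ on $K$. If $\sum_\ell J_\ell\ge(1+\delta)\log k$, then Algorithm 1 has agreement $1-o(1)$ with high probability. It runs in time $n^{O_{K,\delta}(1)}$.*

Call an algorithm *score-based* if it has the following form. From each $G_\ell$ alone, using independent coins, it computes a vector $y^\ell\in\mathcal Y^n$, where $\mathcal Y$ is a fixed finite set. This computation is equivariant: renaming the vertices permutes $y^\ell$ accordingly, in distribution. The output is an arbitrary function of $y^1,\dots,y^t$. Neither stage has a time limit. Algorithm 1 is score-based, and it is optimal in this class.

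**Theorem 1.4** (Lower bound for late fusion). *Fix $\delta\in(0,1)$ and suppose $\lambda>1$ on $K$. If $\sum_\ell J_\ell\le(1-\delta)\log k$, every score-based algorithm has agreement $o(1)$ with high probability.*

**Comparison with earlier bounds.** CDLN use an estimator $\hat X(G)\in[-1,1]^{n\times n}$ that satisfies, for uniform $x$ and large $n$,
$$\mathbb E[\hat X_{ij}\mid x_i=x_j]-\mathbb E[\hat X_{ij}\mid x_i\ne x_j]\ge C\qquad(i\neq j).\tag{1}$$
Let $\bar C$ be the average of these constants over the views. Their main theorem requires $t\ge\Omega(\log k/\bar C^2)$, all $\lambda_\ell>1$, and $k\le n^{1-\Omega(1)}$. Their lower bound $t\ge\Omega(\log k/\bar C)$ applies to algorithms that use (1) as a black box.

Let $\psi(\theta)=\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta)$.

**Fact 1.5.**

1. *$I$ is continuous, and $J$ is continuous on $\{\lambda>1\}$.*
2. *If $\lambda\le1$ then $I=\frac d2\psi(\theta)$. In general, $\frac14\min(\lambda,1)\le I\le\min(\lambda,1)\log2$.*
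3. *$\frac12(1-1/\lambda)\le J<I$.*
4. *Every constant $C$ in (1) satisfies $C\le4J$.*

So Theorem 1.3 needs at most $(4+4\delta)\log k/\bar C$ views, for any choice of $\hat X$. It also gives the explicit sufficient condition $\sum_\ell(1-1/\lambda_\ell)\ge(2+2\delta)\log k$.

For identical views with $\lambda\le1$, Theorem 1.2 places the transition at
$$t=\frac{2\log k}{d\,\psi(\varepsilon/2)}.$$
For views with $\lambda\geq 1$ it shows that $(4+4\delta)\log k$ of them always suffice statistically. Since $J<I$, score-based late fusion is strictly suboptimal when running time is ignored.

### Organization

Section 2 outlines the proofs. Section 3 treats a single view. Theorem 1.3 is proved in Section 4 and Theorem 1.2 in Section 5. Section 6 lists open problems. Appendix A proves Theorem 1.4. Appendix B contains the deferred proofs, including that of Fact 1.5.

### Notation

Logarithms are natural, $h$ is the binary entropy, $\mathsf{MI}$ is mutual information, and $d_H$ is Hamming distance. We abbreviate "with probability $1-o(1)$" to "whp". Hidden constants may depend on $K$, $\delta$ and other fixed parameters.

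The *codeword* of $a\in[k]$ is $f(a)=(f_1(a),\dots,f_t(a))$. With several views, $x=f(z)$ is the $n\times t$ matrix with rows $x_i=f(z_i)$ and columns $x^\ell$. Community $a$ has size $n_a$. For a vector $u$ we write $\Sigma_Su=\sum_{i\in S}u_i$ and $\Sigma u=\Sigma_{[n]}u$.

## 2 Techniques

**The views as a channel.** Each vertex sends one of $k$ random codewords, and each view is one use of a channel shared by all vertices. As in multiple-access coding (Ahlswede, 1971; Polyanskiy, 2017), we group the candidates $z'$ by the set $S$ on which they are correct. With $\Delta=\sum_\ell I_\ell-\log k$, we show that the group indexed by $S$ has normalized posterior weight at most $e^{|S|\Delta+o(nt)}$. The exponent is linear in $|S|$. This forces an all-or-nothing transition of the kind found in sparse regression by Reeves et al. (2019).

**A codebook with little randomness.** The usual random coding argument averages over the codewords of the wrong candidates. Here all $n$ vertices share just $kt$ random bits, so we have to fix the code. We show that a typical code produces each pattern of overlaps at most about as often as fresh random bits would. By symmetry, this is all that the first moment depends on.

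**Decoding without the codebook.** The algorithm refines a robust initial estimate by belief propagation, following Mossel et al. (2016). From CDLN we take the idea of treating the imbalance of $f_\ell$ as a corruption. The resulting scores are close to noisy copies of the codewords, and we cluster them by greedy covering. That capacity governs the learning of mixtures with random centers was observed, in the Gaussian case, by Romanov et al. (2022).

## 3 Optimal scores for vanilla SBMs

In this section there is one view, and $Q$ is the joint law of a uniform $x\in\{\pm1\}^n$ and $G\sim\mathsf{SBM}_{d,\varepsilon}(x)$. We rely on three published results.

**Fact 3.1** (Abbe et al., 2021, extended to all parameters by Yu & Polyanskiy, 2022). *Under $Q$, $\frac1n\mathsf{MI}(x;G)\to I$.*

**Fact 3.2** (Yu & Polyanskiy, 2022, Theorem 4). *The distributional belief propagation recursion of the broadcast tree has at most one nontrivial symmetric fixed point. Suppose the labels at depth $r$ are seen through independent binary symmetric channels of correlation $\beta\in(0,1]$. Then the law of the posterior mean of $\sigma$ converges, as $r\to\infty$, to a fixed point that does not depend on $\beta$.*

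**Fact 3.3** (Ding et al., 2021). *If $\lambda>1$, there are $c_0,\mu>0$ and a polynomial-time algorithm $\hat x$ with values in $\{\pm1\}^n$ such that, for large $n$,*
$$\mathbb E_Q\min_{G^\circ:\,|G^\circ\triangle G|\le\mu n}\tfrac1n|\langle x,\hat x(G^\circ)\rangle|\ge c_0.$$

We use two operations on a view. Neither requires knowing $x$.

*Degrading* lowers the parameters to any $d'\le d$ and $\theta'\le\theta$. With $q=d'(1-\theta'/\theta)/n$, insert each non-edge with probability $q$, and keep each edge with probability $q+d'\theta'/(d\theta)$.

*Splitting at rate $\eta$* moves each edge to a graph $H$ with probability $\eta$, leaving $G'\sim\mathsf{SBM}_{(1-\eta)d,\varepsilon}(x)$. Given $x$ and $G'$, each non-edge $ij$ of $G'$ lies in $H$ independently with probability
$$\tfrac{\eta d}{n}(1+\theta x_ix_j)+O(n^{-2}).\tag{2}$$

The next theorem turns a view into a memoryless channel.

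**Theorem 3.4** (Scores). *Fix $(d,\varepsilon)$ with $\lambda>1$, and fix $\tau>0$. There are a finitely supported law $\nu$ on $(-1,1)$ with $\mathbb E_{m\sim\nu}\log(1+m)\ge J-\tau$, and an equivariant polynomial-time algorithm with finite output alphabet, with the following property.*

*Suppose $\Sigma x=o(n)$, and let $y$ be the output on $G\sim\mathsf{SBM}_{d,\varepsilon}(x)$. Then $y$ can be coupled with i.i.d. $m_i\sim\nu$ and a sign $s$ so that $\mathbb E\,|\{i:sy_i\ne x_im_i\}|=o(n)$.*

For $S\subseteq[n]$, define
$$F_S=\log\frac{Q(G\mid x_S)}{Q(G)},\qquad\bar F_S=\mathbb E_QF_S=\mathsf{MI}(x_S;G).$$

**Lemma 3.5** (Information density). *The following hold uniformly over $K$ and $S$.*

*(a) $\bar F_S\le|S|I+o(n)$, and $\bar F_{[n]}=nI+o(n)$.*

*(b) For every $x$ and every $|s|\le1$,*
$$\log\mathbb E\big[e^{s(F_S-\bar F_S)}\mid x\big]\le O\big(s^2n+|\Sigma_Sx|+|\Sigma_{S^c}x|+\sqrt n\big).$$

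Both proofs are in Appendix B.

## 4 The algorithm

We first normalize the instance. Keep the shortest prefix of views with $\sum_\ell J_\ell\ge(1+\delta)\log k$. By Fact 1.5, now $t=\Theta(\log k)$.

Degrade each view to a nearby point of a fixed fine grid, and let $\nu_\ell$ be the law given by Theorem 3.4 at that point. Only finitely many laws occur. Put $j_\ell=\mathbb E_{\nu_\ell}\log(1+m)$. If the grid is fine enough and $\tau$ is small enough, then for a constant $j_0>0$,
$$j_0\le j_\ell\le\log2,\qquad A:=\sum_\ell j_\ell\ge(1+\delta/2)\log k.$$
In particular
$$t\log2\ge(1+\delta/2)\log k.\tag{3}$$
Fix $\gamma\in(0,1/4)$ with $h(2\gamma)<\frac{\delta}{2+\delta}\log2$. Then fix $\kappa>0$ with
$$3\kappa\le\gamma j_0,\qquad A-3\kappa t\ge(1+\delta/4)\log k.$$
For $v\in\{\pm1\}^t$ and a row $y_i\in(-1,1)^t$, let $\Phi(v,y_i)=\sum_\ell\log(1+v_\ell y_{i\ell})$.

> **Algorithm 1** (Late fusion by greedy covering)
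>
> **Input:** $k$ and the normalized views. **Output:** $\hat z\in[k]^n$.
>
> 1. Apply Theorem 3.4 to each view, obtaining the columns of a matrix $y$.
> 2. For each $v\in\{\pm1\}^t$, form $\mathcal B_v=\{i:\Phi(v,y_i)\ge A-2\kappa t\}$.
> 3. For $p=1,\dots,k$, choose $v_p$ so that $\mathcal B_{v_p}$ has the most unlabeled vertices, and give those vertices the label $p$.
> 4. Label the remaining vertices arbitrarily.

**Remark 4.1** (Running time). There are $2^t=k^{O(1)}$ candidates $v$, so every step takes polynomial time.

**Typical instances.** Call $a\in[k]$ *isolated* if $d_H(f(a),f(b))>2\gamma t$ for all $b\ne a$. Any point of $\{\pm1\}^t$ is within distance $\gamma t$ of at most one isolated codeword.

**Lemma 4.2.** *Whp $\sum_a|n_a-n/k|=o(n)$. Under (3), whp all but $o(k)$ labels are isolated.*

*On these events, suppose that $\hat z\in[k]^n$ and $v_1,\dots,v_k$ satisfy $d_H(v_{\hat z_i},x_i)\le\gamma t$ for all but $o(n)$ vertices $i$. Then $R(\hat z,z)=1-o(1)$.*

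*Proof.* We have $\mathbb E\sum_a|n_a-n/k|\le\sqrt{nk}$. A label fails to be isolated with probability at most $k2^{-t}e^{th(2\gamma)}=o(1)$. Markov's inequality gives both events. On the first, any $r$ labels together carry $rn/k\pm o(n)$ vertices.

Let $g(p)$ be the isolated label whose codeword is within $\gamma t$ of $v_p$, or any label if there is none. Then $z_i=g(\hat z_i)$ for all but $o(n)$ vertices. The labels outside the image of $g$ therefore carry $o(n)$ vertices, so there are $o(k)$ of them. Hence only $o(k)$ labels have more than one preimage, and these also carry $o(n)$ vertices. Any permutation that agrees with $g$ on the unique preimages of the other labels gives agreement $1-o(1)$. ∎

**Structure of the scores.** We have $\mathbb E(\Sigma x^\ell)^2\le n+n^2/k$ and $t=O(\log k)$. So whp $|\Sigma x^\ell|\le nk^{-1/4}$ for all $\ell$. Given $(f,z)$, apply the coupling of Theorem 3.4 independently to each view. This produces
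$$y^*_{i\ell}=x_{i\ell}m_{i\ell},$$
where the $m_{i\ell}\sim\nu_\ell$ are independent of each other and of $(f,z)$.

Whp $y$ and $y^*$ differ in $o(nt)$ entries, up to the signs of columns. Negating a column of $y$ only permutes the sets $\mathcal B_v$, and our analysis allows any tie-breaking. We may therefore assume that all signs are positive.

Call $i$ a *stray of $v$* if $d_H(v,x_i)>\gamma t$ and $\Phi(v,y_i^*)\ge A-3\kappa t$.

**Lemma 4.3** (Few strays). *Whp every $v\in\{\pm1\}^t$ has $o(n/k)$ strays.*

*Proof.* Let $p_v(u)$ be the probability that a vertex with codeword $u$ is a stray of $v$. We claim that for a constant $c>0$,
$$\max_up_v(u)\le k^{-c},\qquad2^{-t}\sum_up_v(u)\le k^{-1-c}.$$

For the first bound, note that $\mathbb E\log(1-m_{i\ell})\le-\mathbb Em_{i\ell}\le-j_\ell$. If $d_H(u,v)>\gamma t$, the mean of $\Phi(v,y_i^*)$ is thus at most $A-2\gamma j_0t\le A-6\kappa t$, and Hoeffding's inequality applies. For the second bound, $e^{\Phi(v,y_i^*)}$ has mean $1$ when $u$ is uniform, and Markov's inequality applies.

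The variables $k^cp_v(f(a))$, for $a\in[k]$, are independent, lie in $[0,1]$, and have total mean at most $1$. Their sum exceeds $t$ with probability at most $e^{e-1-t}=o(2^{-t})$. So whp $f$ satisfies $\sum_ap_v(f(a))\le tk^{-c}$ for every $v$.

Given such an $f$, the vertices are strays of $v$ independently, each with probability at most $tk^{-1-c}$. Fix $\alpha>0$ and put $r=\lceil\alpha n/k\rceil$. The probability of at least $r$ strays is at most $(etk^{-c}/\alpha)^r$. This is $o(2^{-t})$ because $r\to\infty$ and $t=O(\log k)$. A union bound over $v$ finishes the proof. ∎

*Proof of Theorem 1.3.* Call a vertex $i$ *clean* if:

- $z_i$ is isolated;
- $\Phi(x_i,y_i^*)\ge A-\kappa t$;
- $|\Phi(v,y_i)-\Phi(v,y_i^*)|\le\kappa t$ for every $v$;
- $i$ is not a stray of any of $v_1,\dots,v_k$.

Whp each condition fails for only $o(n)$ vertices. This follows, in order, from Lemma 4.2, Hoeffding's inequality, the coupling, and Lemma 4.3.

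A clean vertex $i$ lies in $\mathcal B_{x_i}$. If it is labeled in round $p$, then $d_H(v_p,x_i)\le\gamma t$. So each round labels clean vertices from at most one community.

Fix $\alpha>0$. All but $o(k)$ communities have at least $(1-\alpha)n/k$ clean vertices. At the start of any round $p\le(1-\alpha)k$, one such community $a$ still has all its clean vertices unlabeled. They lie in $\mathcal B_{f(a)}$, so that round labels at least $(1-\alpha)n/k$ vertices.

Since $\alpha$ is arbitrary, step 3 labels all but $o(n)$ vertices. Lemma 4.2 now gives agreement $1-o(1)$. ∎

## 5 The phase transition

By Fact 1.5, the $I_\ell$ lie between two positive constants. Discarding views in part (a) of Theorem 1.2, or adding views in part (b), we may assume $t=\Theta(\log k)$.

Write $G=(G_1,\dots,G_t)$. Now $Q$ denotes the product of the single-view laws, under which $x$ is a uniform matrix. In Model 1.1 the likelihood of $(f',z')$ is $Q(G\mid f'(z'))$.

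**Spread matrices.** Call $x'\in\{\pm1\}^{n\times t}$ *spread* if $\sum_\ell|\Sigma_Tx'^\ell|\le nt^{7/8}$ for every $T\subseteq[n]$.

**Fact 5.1.** *Whp $x=f(z)$ is spread.*

*Proof.* The sum in question is at most $\sqrt{nt}\,\|x\|$, where $\|x\|$ is the spectral norm. Also
$$\mathbb E\|x\|^4\le\sum_{\ell,\ell'}\mathbb E\langle x^\ell,x^{\ell'}\rangle^2\le tn^2+t^2(n+n^2/k)\le3tn^2.$$
So $\|x\|\le\sqrt n\,t^{3/8}$ with probability at least $1-3t^{-1/2}$. ∎

**Counting candidates.** For $S\subseteq[n]$, let $\mathcal Z_S$ be the set of $z'$ that agree with $z$ exactly on $S$. Let $\mathcal X_S$ be the set of sign matrices that agree with $x$ on the rows in $S$.

Partition $\mathcal X_S$ into *orbits* as follows. Two matrices are in the same orbit if, for each $\ell$, their $\ell$-th columns differ by a permutation of $S^c$ that preserves $x^\ell$.

**Lemma 5.2** (A shared code behaves like fresh bits). *Whp over $(f,z)$, for every $S$ and every orbit $\mathcal O\subseteq\mathcal X_S$ that contains a spread matrix,*
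$$|\{z'\in\mathcal Z_S:f(z')\in\mathcal O\}|\le e^{o(nt)}\,k^{n-|S|}\,\frac{|\mathcal O|}{|\mathcal X_S|}.$$

*Proof.* For $q\in\{\frac1t,\dots,\frac{t-1}t\}^t$, define
$$w_q(u,v)=\prod_{\ell:u_\ell\ne v_\ell}2q_\ell\prod_{\ell:u_\ell=v_\ell}2(1-q_\ell),\qquad U_a=\frac1k\sum_{b\ne a}w_q(f(a),f(b)).$$
Write $U_a=U_a^<+U_a^>$, according to whether $b<a$ or $b>a$. Given $f(1),\dots,f(a-1)$, the mean of $U_a^<$ is at most $1$. Exposing the codewords in order gives $\mathbb E\prod_a(1+U_a^<)\le2^k$. Exposing them in reverse order gives the same bound for $U_a^>$.

Each product is therefore at most $e^{2k}$, except with probability $e^{-k}$. There are at most $t^t=e^{o(k)}$ vectors $q$. So whp $\sum_a\log(1+U_a)\le4k$ for every $q$. Since $U_a\le2^t$, the first part of Lemma 4.2 yields
$$\sum_{i=1}^n\log(1+U_{z_i})\le4n+O(t)\sum_a|n_a-n/k|=o(nt).\tag{4}$$

Assume (4) and that $x$ is spread. Fix $S$ and $\mathcal O$, and let $N=|S^c|$. The case $N=0$ is trivial. Let $N_\ell^\pm$ count the $i\in S^c$ with $x_{i\ell}=\pm1$. Let $D_\ell^\pm$ count those among them with $x'_{i\ell}\ne x_{i\ell}$. These numbers are the same for all $x'\in\mathcal O$, and
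$$|\mathcal O|=\prod_\ell\binom{N_\ell^+}{D_\ell^+}\binom{N_\ell^-}{D_\ell^-}.$$
Moreover,
$$N_\ell^+-N_\ell^-=\Sigma_{S^c}x^\ell,\qquad2(D_\ell^+-D_\ell^-)=\Sigma_{S^c}x^\ell-\Sigma_{S^c}x'^\ell.$$
Taking $x'$ spread, we see that both differences are $o(n)$ for all but $o(t)$ columns.

Put $p_\ell=(D_\ell^++D_\ell^-)/N$. The function $(a,b)\mapsto ah(b/a)$ is uniformly continuous on $0\le b\le a\le1$. So Stirling's formula gives
$$\log|\mathcal O|=N\sum_\ell h(p_\ell)\pm o(nt).$$

Choose $q$ with $|q_\ell-p_\ell|\le1/t$ for all $\ell$. Then
$$\mathrm{KL}(p_\ell\|q_\ell)\le\frac{(p_\ell-q_\ell)^2}{q_\ell(1-q_\ell)}\le\frac1{t-1}.$$
Hence every $x'\in\mathcal O$ satisfies
$$\prod_{i\notin S}w_q(x_i,x_i')=2^{tN}e^{-N\sum_\ell(h(p_\ell)+\mathrm{KL}(p_\ell\|q_\ell))}\ge e^{-o(nt)}\frac{|\mathcal X_S|}{|\mathcal O|}.$$
On the other hand, by (4),
$$\sum_{z'\in\mathcal Z_S}\prod_{i\notin S}w_q(x_i,f(z_i'))=\prod_{i\notin S}kU_{z_i}\le k^Ne^{o(nt)}.$$
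Dividing the last bound by the previous one proves the lemma. ∎

**The posterior.** Define
$$\Lambda_f(z')=k^{-n}\frac{Q(G\mid f(z'))}{Q(G)}$$
if $f(z')$ is spread, and $\Lambda_f(z')=0$ otherwise. Extend $\Lambda_f$ additively to sets. Recall that $\Delta=\sum_\ell I_\ell-\log k$.

**Lemma 5.3.** *Whp $\Lambda_f(z)=e^{n\Delta\pm o(nt)}$, and $\Lambda_f(\mathcal Z_S)\le e^{|S|\Delta+o(nt)}$ for every $S\subseteq[n]$.*

*Proof.* Fix $(f,z)$ satisfying Fact 5.1 and Lemma 5.2. The views are now independent. Multiply the bounds of Lemma 3.5(b) over the views, and use that $x$ is spread. For each fixed $\alpha>0$, the sum of the $t$ variables $F_S$ deviates from the sum of the $\bar F_S$ by more than $\alpha nt$ with probability $e^{-\Omega(nt)}$.

Since $t\to\infty$, we can take a union bound over the $2^n$ sets $S$. By Lemma 3.5(a), whp
$$\log\frac{Q(G\mid x_S)}{Q(G)}\le|S|\sum_\ell I_\ell+o(nt)\quad\text{for all }S,\tag{5}$$
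with equality for $S=[n]$. The equality is the first claim.

For $x'\in\mathcal X_S$, put
$$\varphi(x')=\mathbb E\left[\frac{Q(G\mid x')}{Q(G\mid x_S)}\;\middle|\;x\right].$$
The average of $\varphi$ over $\mathcal X_S$ is $1$, by the definition of $Q(G\mid x_S)$. The function $\varphi$ is also constant on orbits. Indeed, a permutation of $S^c$ that preserves $x^\ell$, applied to $G_\ell$, changes neither the law of $G_\ell$ nor the denominator. So Lemma 5.2 gives
$$\sum_{z'\in\mathcal Z_S,\ f(z')\text{ spread}}\varphi(f(z'))\le e^{o(nt)}k^{n-|S|}.$$
Apply Markov's inequality with a factor $3^n=e^{o(nt)}$, and take a union bound over $S$. Whp, for all $S$,
$$\Lambda_f(\mathcal Z_S)\le e^{o(nt)}k^{-|S|}\frac{Q(G\mid x_S)}{Q(G)}.$$
Together with (5), this is the second claim. ∎

*Proof of Theorem 1.2(b).* Here $\Delta\le-\delta\log k$. Fix $\rho>0$ and an estimator $\hat z(f,G)$, which we may take to be deterministic.

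The set $\{z':z'_S=z_S\}$ is the union of the $\mathcal Z_{S'}$ with $S'\supseteq S$. By Lemma 5.3, the following event $\mathcal E$ holds whp: $x$ is spread, and
$$\Lambda_f(\{z':z'_S=z_S\})\le k^{-\rho\delta n/2}\quad\text{whenever }|S|\ge\rho n.$$

Fix such an $S$ and a permutation $\pi$. Given $f$, an outcome $(z,G)$ in $\mathcal E$ has probability $Q(G)\Lambda_f(z)$. For each $G$, the vectors $z$ that satisfy $\mathcal E$ and $z_S=\pi(\hat z_S)$ have total $\Lambda_f$-weight at most $k^{-\rho\delta n/2}$. Summing over $G$, $S$ and $\pi$,
$$\mathbb P\big(\mathcal E,\ R(\hat z,z)\ge\rho\big)\le2^n\,k!\,k^{-\rho\delta n/2}=o(1).\qquad∎$$

*Proof of Theorem 1.2(a).* The estimator does not know $f$. It first builds a list of candidates, and then selects one using fresh edges.

Split each view at a small constant rate $\eta$ into $G'_\ell$ and $H_\ell$. By continuity of $I$, the views $G'$ still have $\Delta>0$. Apply Lemma 5.3 to $G'$ and sum over $S$. For some deterministic sequence $\omega_n=o(nt)$, whp
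$$\Lambda_f(z)\ge e^{-\omega_n}\Lambda_f([k]^n)>0.$$
Let $\mathcal L$ be the list of all pairs $(f',z')$ that satisfy this inequality. It is determined by $G'$, has size at most $2^{kt}e^{\omega_n}=e^{o(nt)}$, and whp contains $(f,z)$. The estimator selects the pair in $\mathcal L$ that maximizes the likelihood of $H$ given $G'$, and outputs its $z'$.

Condition on $(f,z,G')$, assuming that $(f,z)\in\mathcal L$ and that $G'$ has $O(nt)$ edges. For a candidate $x'=f'(z')$, let $D$ count the triples $(\ell,i,j)$ with $i<j$ and $x'_{i\ell}x'_{j\ell}\ne x_{i\ell}x_{j\ell}$.

Consider such a triple with $ij\notin G'_\ell$. By (2), the two laws of its indicator in $H_\ell$ have Hellinger affinity $1-\Omega(1/n)$. Apply Markov's inequality to the square root of the likelihood ratio. The candidate is at least as likely as the truth with probability at most $\exp(-\Omega(D/n)+O(t))$. By a union bound over $\mathcal L$, whp the selected pair has $D=o(n^2t)$.

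Negate some of its maps $f'_\ell$ so that $e_\ell:=d_H(x'^\ell,x^\ell)\le n/2$ for all $\ell$. Then
$$D=\sum_\ell e_\ell(n-e_\ell)\ge\frac n2\sum_\ell e_\ell,$$
so $x'$ and $x$ differ in $o(nt)$ entries. Inequality (3) holds because $I_\ell\le\log2$. Lemma 4.2, applied with $v_p=f'(p)$, gives $R(z',z)=1-o(1)$. ∎

## 6 Conclusions and future directions

**Between the two thresholds.** We do not know whether polynomial time suffices when $\sum_\ell J_\ell<\log k<\sum_\ell I_\ell$ and $t=O(\log k)$. Theorem 1.4 restricts how the views are combined, and is not a computational hardness result.

**Finer questions.** Our results are asymptotic in $k$. They do not determine the width of the critical window, or the best agreement for small $k$. Views with more than two communities are another natural direction.

## References

- Abbe, E., Cornacchia, E., Gu, Y., and Polyanskiy, Y. Stochastic block model entropy and broadcasting on trees with survey. *COLT*, 2021. arXiv:2101.12601.
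- Ahlswede, R. Multi-way communication channels. *Second International Symposium on Information Theory*, 1971.
- Chatterjee, A., Nandy, S., and Sadhu, R. Detecting planted partition in sparse multi-layer networks. arXiv:2209.07554, 2022.
- Chin, B., Mossel, E., Sohn, Y., and Wein, A. S. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047, 2025.
- Cohen-Addad, V., d'Orsi, T., Lattanzi, S., and Nasser, R. Multi-view stochastic block models. *ICML*, 2024. arXiv:2406.04860.
- Ding, J., d'Orsi, T., Nasser, R., and Steurer, D. Robust recovery for stochastic block models. *FOCS*, 2021. arXiv:2111.08568.
- Gong, S., Huang, D., and Li, Z. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173, 2026.
- Mossel, E., Neeman, J., and Sly, A. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015. Numbering follows arXiv:1202.1499.
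- Mossel, E., Neeman, J., and Sly, A. Belief propagation, robust reconstruction and optimal recovery of block models. *Annals of Applied Probability*, 26, 2016.
- Polyanskiy, Y. A perspective on massive random-access. *ISIT*, 2017.
- Reeves, G., Xu, J., and Zadik, I. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
- Romanov, E., Bendory, T., and Ordentlich, O. On the role of channel capacity in learning Gaussian mixture models. arXiv:2202.07707, 2022.
- Yang, X., Lin, B., and Sen, S. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. arXiv:2401.08167, 2024.
- Yu, Q. and Polyanskiy, Y. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
- Zhang, Y., Ma, Z., Zhang, Q., Wang, Z., and Li, X. Community detection in the multi-view stochastic block model. arXiv:2401.09510, 2024.

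## A Lower bound for score-based algorithms

We use the standard local description of a single view (see Mossel et al., 2015, Proposition 4.2 and Lemma 4.7).

**Fact A.1** (Locality). *Fix $r$ and take one or two uniformly random vertices. If $\Sigma x=o(n)$, their labeled depth-$r$ neighborhoods converge to independent broadcast trees.*

*Under $Q$, reveal $G$ and all labels at distance at least $r$ from the chosen vertices. Whp the posterior of their labels is within $o(1)$ of the product of the tree posteriors.*

The first part is the Poisson approximation of breadth-first search. In the second, the edges contribute exactly the tree factors to the posterior. The non-edges change the relative weights by $1+o(1)$, because the number of hidden labels is bounded in probability and the revealed labels sum to $o(n)$.

For vectors $x$ and $y$, let $\hat H(x\mid y)$ be the conditional entropy under the empirical law of the pairs $(x_i,y_i)$.

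**Lemma A.2.** *Fix $(d,\varepsilon)$, $\mathcal Y$ and $\eta>0$. Suppose $\Sigma x=o(n)$, and $y\in\mathcal Y^n$ is computed equivariantly from $G\sim\mathsf{SBM}_{d,\varepsilon}(x)$. Then $\hat H(x\mid y)\ge\log2-J-4\eta$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* First work under $Q$. Let $S$ be an independent uniform set of size $\lfloor\alpha n\rfloor$, which we treat as known. The chain rule gives $\bar F_S\le|S|\,\mathsf{MI}(x_i;G,x_{S\setminus i})$ for $i\in S$.

The set $S\setminus i$ meets the depth-$r$ neighborhood of $i$ with probability $O_r(\alpha)$. Choose $r$ large and then $\alpha$ small. By Fact A.1, $\bar F_S\le|S|(J+\eta)$ for large $n$.

With probability $1-e^{-\Omega(n)}$ we have both
$$F_S\le|S|(J+2\eta),\qquad\hat H(x_S\mid y_S)\le\hat H(x\mid y)+\eta.$$
The first bound follows from Lemma 3.5(b) and Hoeffding's inequality for $\Sigma_Sx$ and $\Sigma_{S^c}x$. The second follows from Hoeffding's inequality for sampling without replacement.

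The first bound says that $x_S$ has posterior probability at most $e^{-|S|(\log2-J-2\eta)}$ given $(G,y,S)$. At most $n^{O(1)}e^{|S|(\log2-J-3\eta)}$ vectors $x'_S$ satisfy $\hat H(x'_S\mid y_S)\le\log2-J-3\eta$. So the conclusion fails under $Q$ with probability $e^{-\Omega(n)}$.

By equivariance, the failure probability given $x$ depends only on $\Sigma x$. Each attainable value of $\Sigma x$ of size $o(n)$ has $Q$-probability $e^{-o(n)}$, and the lemma follows. ∎

*Proof of Theorem 1.4.* Adding views if needed, assume $t=\Theta(\log k)$. Round the parameters up to a fixed fine grid. This only helps the algorithm, because degrading is equivariant, and it changes each $J_\ell$ arbitrarily little.

Let $W_\ell$ be the empirical channel from $x^\ell$ to $y^\ell$, and let $\mathsf{MI}(W_\ell)$ be its mutual information under a uniform input. Whp all columns of $x$ have sum $o(n)$. By Lemma A.2 with small $\eta$, whp
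$$\sum_\ell\mathsf{MI}(W_\ell)\le(1-\delta/2)\log k.\tag{6}$$

Given $x^\ell$, equivariance makes all outputs with the same empirical channel equally likely. The standard bound on the size of a type class gives
$$\mathbb P(y^\ell\mid x^\ell)\le(n+1)^{2|\mathcal Y|}\prod_iW_\ell(y_{i\ell}\mid x_{i\ell}).$$
There are $n^{O(t)}=e^{o(nt)}$ possible tuples $(W_\ell)$. So it suffices to fix one tuple satisfying (6), draw the entries $y_{i\ell}\sim W_\ell(\cdot\mid x_{i\ell})$ independently, and show that for each fixed $\rho>0$,
$$\mathbb P\big(x\text{ is spread},\ R(\hat z,z)\ge\rho\big)\le e^{-\Omega(nt)}.$$

Fix a permutation $\pi$ and a set $S$ with $|S|\ge\rho n$. Let $q_\ell$ be the output law of $W_\ell$ under a uniform input, and put
$$Z=\sum_{i\in S}\sum_\ell\log\frac{W_\ell(y_{i\ell}\mid x_{i\ell})}{q_\ell(y_{i\ell})}.$$
Given $x$, the summands are independent. Each summand $X$ satisfies $X\le\log2$, $\mathbb Ee^{-X}\le1$ and $\mathbb EX\ge0$. For spread $x$, the mean of $Z$ is therefore $|S|\sum_\ell\mathsf{MI}(W_\ell)\pm o(nt)$. By Bernstein's inequality, $Z\le(1-\delta/4)|S|\log k$ except with probability $e^{-\Omega(nt)}$.

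Now change the measure by drawing the rows of $y$ in $S$ from the laws $q_\ell$. The likelihood ratio is $e^Z$, and under the new measure $z_S$ is independent of $y$. Hence
$$\mathbb P\big(z_S=\pi(\hat z_S),\ Z\le(1-\delta/4)|S|\log k\big)\le k^{-\delta|S|/4}.$$
A union bound over the at most $2^nk!=e^{o(nt)}$ pairs $(S,\pi)$ completes the proof. ∎

## B Deferred proofs

### Deferred proofs of Section 3

*Proof of Lemma 3.5.* The log-likelihood of $x$, relative to the Erdős–Rényi law with edge probability $d/n$, is
$$L(x,G)=\sum_{ij\in G}\log(1+\theta x_ix_j)+\sum_{ij\notin G}\log\Big(1-\frac{d\theta x_ix_j}{n-d}\Big).$$
The variable $F_S$ is the logarithm of a ratio of two averages of $e^L$. Toggling an edge thus changes $F_S$ by $O(1)$, and flipping $x_i$ changes it by $O(1+\deg i)$.

(b) Given $x$, expose the pairs $e$ one at a time. The martingale increments of $F_S$ have the form $c_e(\mathbf 1_{e\in G}-p_e)$, with $c_e=O(1)$ predictable and $p_e=O(1/n)$. Each has conditional log-moment generating function at most $p_e(e^{sc_e}-1-sc_e)=O(s^2/n)$. These sum to $O(s^2n)$.

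It remains to compare $g(x)=\mathbb E[F_S\mid x]$ with $\bar F_S$. The graphs for two vectors that differ in one coordinate can be coupled to differ in $O(1)$ edges in expectation. So $g$ is $O(1)$-Lipschitz in Hamming distance. It is also invariant under permutations of $S$ and of $S^c$. Hence
$$|g(x)-g(x')|\le O\big(|\Sigma_S(x-x')|+|\Sigma_{S^c}(x-x')|\big).$$
Averaging over uniform $x'$ gives the remaining terms.

(a) The increments $\bar F_{[m+1]}-\bar F_{[m]}=\mathsf{MI}(x_{m+1};G,x_{[m]})$ are nondecreasing in $m$, by symmetry. Thus $\bar F_S\le\frac{|S|}n\bar F_{[n]}$.

Changing the parameters by $\eta$ changes $L$ by $O(\eta(n+|G|))$. Under a coupling, it changes $O(\eta n)$ edges in expectation. So the functions $\bar F_{[n]}/n$ are uniformly Lipschitz on compact sets of parameters. The convergence in Fact 3.1 is therefore uniform, and $I$ is continuous. ∎

For Theorem 3.4 we need an initial estimate of known quality. The use of robustness to boost the success probability is due to Ding et al. (2021).

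**Lemma B.1.** *If $\lambda>1$, there are $c\in(0,1)$ and a polynomial-time algorithm with the following property. If $\Sigma x=o(n)$, then on input $G\sim\mathsf{SBM}_{d,\varepsilon}(x)$ it returns $u\in\{\pm1\}^n$ and $\hat b\ge c$ such that whp $\hat b=|\langle u,x\rangle|/n+o(1)$.*

*Proof.* Split $G$ into $G'$ and $H$ at a rate $\eta$ with $(1-\eta)\lambda>1$. Take the algorithm of Fact 3.3 for the parameters of $G'$, preceded by a random renaming of the vertices. Let $g(x,G')$ be the mean of $|\langle x,\hat x(G')\rangle|/n$ over the algorithm's coins. Let $g_\mu(x,G')$ be the minimum of $g$ over graphs within $\mu n$ edits of $G'$.

Under uniform labels, $g_\mu$ has mean at least $c_0$. So some $x^0$ with $|\Sigma x^0|\le n^{2/3}$ satisfies $\mathbb E\,g_\mu(x^0,G^0)\ge c_0/2$, where $G^0$ is drawn from $x^0$. The same holds for every permutation of $x^0$, so we may assume $d_H(x,x^0)=o(n)$.

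The set $\{G^0:g_\mu(x^0,G^0)\ge c_0/4\}$ has probability at least $c_0/4$. The edit distance from $G^0$ to this set has variance $O(n)$, by the Efron–Stein inequality. It vanishes with constant probability, so it is $o(n)$ whp. We can couple $G'$ with $G^0$ so that they differ in $o(n)$ edges whp. Hence whp $g(x,G')\ge c_0/5$.

Run the algorithm $\lceil\log n\rceil$ times on $G'$. Whp some output $u$ has $|\langle u,x\rangle|\ge c_0n/10$. Write $\bar u=\Sigma u/n$. By (2) and Chebyshev's inequality, whp all outputs satisfy
$$\frac2{\eta dn}\sum_{ij\in H}u_iu_j=\bar u^2+\theta\frac{\langle u,x\rangle^2}{n^2}+O(n^{-1/4}).$$
This estimates each $|\langle u,x\rangle|/n$ to within $o(1)$. Return the output with the largest estimate. Let $\hat b$ be the maximum of that estimate and $c=c_0/20$. ∎

*Proof of Theorem 3.4.* Start with a random renaming of the vertices, which makes the algorithm equivariant. Split $G$ into $G'$ and $H$ at a small rate $\eta$. By Fact 1.5, we can arrange that the parameters of $G'$ have $\lambda'>1$ and $J'\ge J-\tau/3$. Apply Lemma B.1 to $G'$, and put $b=\langle u,x\rangle/n$ and $s=\operatorname{sign}b$.

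*Step 1: independent noisy labels.* Condition on $(G',u,\hat b)$, assuming that Lemma B.1 succeeds and that $G'$ has $O(n)$ edges. Orient the edges of $H$ uniformly at random, and put $a=\eta d/2$.

By (2), the arcs $i\to j$ can be coupled with independent Poisson counts of means $\frac an(1+\theta x_ix_j)$, with $O(1)$ discrepancies in expectation. Indeed, each non-edge of $G'$ contributes $O(n^{-2})$ and each edge contributes $O(n^{-1})$.

Set $\zeta_i=u_j-\bar u$ if $i\to j$ is the only arc leaving $i$, and $\zeta_i=0$ otherwise. Draw $\xi_i\in\{\pm1\}$ with mean $c\zeta_i/(2\hat b)$. In the Poisson model the $\xi_i$ are independent, and
$$\mathbb E\zeta_i=ae^{-a}\theta b\,x_i+o(1),\qquad\mathbb E[s\xi_i]=\beta x_i+o(1),\qquad\beta:=\tfrac12cae^{-a}\theta.$$
So $s\xi$ can be coupled, up to $o(n)$ entries whp, with a vector $\xi^*$ of independent signs with means exactly $\beta x_i$. The conditional law of $\xi^*$ does not depend on $G'$. Thus $\xi^*$ is independent of $G'$.

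*Step 2: belief propagation.* On the broadcast tree with the parameters of $G'$, let $M$ be the posterior mean of $\sigma$ when the depth-$r$ labels are seen with correlation $\beta$. The mutual information of this observation is $\mathbb E\log(1+\sigma M)=\mathbb E\psi(M)$. By Fact 3.2, it is at least $J'-\tau/3$ for a large constant $r$.

Let $\phi(M)$ be $(1-\alpha)M$ rounded toward zero to a multiple of $\alpha^2$. Replacing $M$ by $\phi(M)$ lowers $\log(1+\sigma M)$ by at most $\alpha-\log(1-\alpha)$. This is below $\tau/3$ for small $\alpha$. Let $\nu$ be the law of $\sigma\phi(M)$. By symmetry, this variable is independent of $\sigma$.

The algorithm computes $M$ on the depth-$r$ neighborhood of each vertex $i$ in $G'$, using $\xi$ at the leaves, and outputs $y_i=\phi(M)$. If the neighborhood is not a tree, it outputs $0$.

With $\xi^*$ in place of $\xi$, Fact A.1 and Chebyshev's inequality show that the empirical law of $(x_i,y_i)$ converges in probability to the law of $(\sigma,\phi(M))$. The neighborhood sizes have bounded second moment, so changing $o(n)$ noisy labels changes $o(n)$ outputs whp. The output is also odd in $\xi$. Hence the same convergence holds for the actual pairs $(x_i,sy_i)$.

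*Step 3: coupling.* Redefine $s$ as the sign that brings this empirical law closest to its limit. By equivariance, given the empirical law, $sy$ is uniform over its rearrangements that preserve $x$. The same is true of $(x_im_i)_i$, whose empirical law has the same limit.

Sample the two empirical laws, and align the two vectors to minimize their Hamming distance. Then apply to both one uniform permutation that preserves $x$. The marginals are correct, and the expected distance is $o(n)$. ∎

### Deferred proof of Section 1

*Proof of Fact 1.5.* Let $M_r$ be the posterior mean of $\sigma$ given the tree and its depth-$r$ labels. Then $J=\lim_r\mathbb E\psi(M_r)$. We use the bounds $m^2/2\le\psi(m)\le m^2\log2$.

*Item 3.* For the lower bound we may assume $\lambda>1$, and we use the classical second moment computation. Let $Z_r$ be the sum of the depth-$r$ labels divided by $(d\theta)^r$. Then $\mathbb E[\sigma Z_r]=1$. The compound Poisson variance formula gives $\mathbb EZ_r^2=1+\mathbb EZ_{r-1}^2/\lambda$, so $\mathbb EZ_r^2\le\lambda/(\lambda-1)$. Since $\mathbb E[M_rZ_r]=1$, Cauchy–Schwarz gives
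$$\mathbb EM_r^2\ge1-1/\lambda,\tag{7}$$
and hence $J\ge\frac12(1-1/\lambda)$.

With probability $de^{-2d}$ the whole tree is a single edge. The deep labels then reveal nothing, whereas the child's label carries information $\psi(\theta)$. On every other tree, extra labels can only help. So $J^{(s)}\ge J+sde^{-2d}\psi(\theta)$, and $I>J$.

*Item 1.* Continuity of $I$ was shown in the proof of Lemma 3.5. For $J$, take parameters converging to a point with $\lambda>1$, and consider the limiting laws of $M_r$ at those parameters. The recursion is jointly continuous in the law and the parameters. So every subsequential weak limit of these laws is a symmetric fixed point at the limit parameters. It is nontrivial by (7), and therefore unique by Fact 3.2. Since $\psi$ is continuous, so is $J$.

*Item 2.* Let $P_0$ be the Erdős–Rényi law with edge probability $d/n$, and let $Q_G$ be the law of $G$ under $Q$. Summing Bernoulli divergences over the pairs gives
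$$\mathsf{MI}(x;G)=\tfrac{nd}2\psi(\theta)+O(1)-\mathrm{KL}(Q_G\|P_0).$$
Together with $I\le\log2$, this gives the upper bound.

For $\lambda<1$, the ratio $Q_G/P_0$ has bounded second moment under $P_0$ (Mossel et al., 2015, Lemma 5.4). The divergence is then $O(1)$, so $I=\frac d2\psi(\theta)\ge\lambda/4$. Continuity extends this to $\lambda=1$. For $\lambda>1$, degrade the view to $\lambda=1$ to get $I\ge1/4$.

*Item 4.* Under $Q$, the left side of (1) equals $2\,\mathbb E[\hat X_{ij}x_ix_j]$, which is at most $2\,\mathbb E\big|\mathbb E[x_ix_j\mid G]\big|$. Revealing the labels at distance at least $r$ from $\{i,j\}$ can only increase this quantity. By Fact A.1,
$$C\le2(\mathbb E|M_r|)^2\le2\,\mathbb EM_r^2\le4\,\mathbb E\psi(M_r).$$
Letting $r\to\infty$ gives $C\le4J$. ∎
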